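# Approximate Model-Checking Is Decidable for the ∀\*∃\*E Fragment of Asynchronous HyperLTL

Claude

*Autonomous unpublished manuscript*

**Abstract.** Asynchronous HyperLTL (AHLTL) compares executions that run at different speeds. Its model-checking problem is equivalent to truth in second-order arithmetic. It is undecidable already for the ∀\*∃\*E fragment, in which universal trace quantifiers are followed by existential ones and by an existential trajectory quantifier.

We show that this fragment becomes decidable under an arbitrarily small error tolerance. The *defect* of a finite transition system is the worst-case number of edits per letter, in the long run, needed to turn the universally quantified traces into system traces that satisfy the rest of the formula. For every finite system and every ∀\*∃\*E sentence, the defect is computable to any precision. The tolerance is necessary, as deciding whether the defect is zero is $\Pi^0_1$-complete.

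The algorithm rests on a duality theorem for multi-tape Büchi automata: finite repair tables approximate the defect from above, and periodic words approximate it from below.

## 1 Introduction

Information-flow policies compare several executions of a system, and these executions rarely proceed in lockstep. AHLTL [2] therefore extends HyperLTL [8] by a quantifier over trajectories, which are schedules saying which traces advance in each step. For example, together with a progress requirement,
$$\forall x\,\forall y\,\exists z\;\mathsf E\;\mathbf G\big((h_x\leftrightarrow h_z)\wedge(\ell_y\leftrightarrow \ell_z)\big)$$
expresses asynchronous generalized noninterference: up to timing, every sequence of secrets is compatible with every sequence of observations. Like observational determinism, non-inference, and stuttering refinement, this property has a prefix of the form ∀\*∃\*E (see [6]).

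Model-checking is undecidable already for such sentences [2]. For the full logic, Regaud and Zimmermann [17] proved it equivalent to truth in second-order arithmetic. Hence, each existing algorithm gives something up:

- The reductions of Baumeister et al. [2] apply to restricted formulas.
- Bounded model-checking [16] applies to terminating systems.
- The games of Beutner and Finkbeiner [6] apply to all ∀\*∃\* formulas and all finite systems, but are incomplete in general.

The lower bound in [17] encodes numbers by exact positions and block lengths, so one misplaced letter can change the outcome. This raises the question of whether asynchronous hyperproperties remain undecidable when a small rate of errors is tolerated.

**Our Contribution.** We show that ∀\*∃\*E sentences do not. The defect of a system is, roughly, the least $\rho$ such that every choice of the universally quantified traces can be repaired with $\rho$ edits per letter on each trace. We prove that it can be computed up to any $\varepsilon>0$, for every finite system, every number of traces, and every temporal body (Theorem 4).

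This follows from the same result for arbitrary multi-tape Büchi automata (Theorem 3), whose exact universality problem is $\Pi^1_2$-complete [13]. We also show that deciding whether the defect is zero is $\Pi^0_1$-complete, even for a fixed generalized noninterference formula (Theorem 5).

The algorithm produces certificates. An upper bound is certified by finite tables that repair the traces block by block. A lower bound is certified by finitely many tuples of periodic words. The main difficulty is to show that the two bounds meet (Theorem 2). Repeating a tuple of words that is expensive to repair need not give an expensive periodic tuple, since the traces can drift apart and find cheap alignments that did not exist before. We use ergodic theory to find words that are expensive under all alignments at once.

The defect measures persistent violations only. A positive defect refutes the sentence, but the defect is zero whenever a vanishing rate of edits suffices, e.g., to falsify a premise. Also, our proof shows termination but gives no explicit bound on the running time. Table 1 lists the results.

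| Problem | Complexity |
|---|---|
| AHLTL model-checking | equivalent to truth in second-order arithmetic [17] |
| ∀\*∃\*E model-checking | undecidable [2] |
| Universality of multi-tape Büchi automata | $\Pi^1_2$-complete [13] |
| Defect of multi-tape Büchi automata, up to $\varepsilon$ | computable (Thm. 3) |
| ∀\*∃\*E defect, up to $\varepsilon$ | computable (Thm. 4) |
| ∀\*∃\*E defect equal to zero | $\Pi^0_1$-complete (Thm. 5) |

*Table 1: Known results (first three rows) and our results.*

The closest earlier work concerns a single word. Benedikt, Puppis, and Riveros [3] introduced the per-letter cost of repairing one regular language into another. Related asymptotic distances are studied in [14, 15], and Colcombet and Daviaud [9] showed that distance automata can be compared approximately. Edit distances for transducers are studied in [1, 12], but without normalization by length. To our knowledge, no such approximation result was known for several independently moving heads.

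Three of our ideas are borrowed. Approximating a value by finite blocks from above and by periodic words from below follows the pattern of the Berger–Wang theorem on the joint spectral radius [4]. Lemma 1 adapts the usual proof of the shape theorem in first-passage percolation [10]. The last step in the proof of Theorem 2 is Blackwell's approachability argument [7].

## 2 Preliminaries

Let $\Sigma$ be a finite alphabet and let $\epsilon$ be the empty word. For a word $\sigma$, we write $\sigma[p,q)$ for the factor at positions $p,\dots,q-1$. Operations on $k$-tuples are componentwise. Thus, for a tuple $\xi$ of words and $p\le q$ in $\mathbb N^k$, the tuple $\xi[p,q)$ has the components $\xi_i[p_i,q_i)$. For a tuple $u$ of finite words, $|u|\in\mathbb N^k$ is the vector of lengths.

A transition system $\mathcal T$ is a finite directed graph with a nonempty set of initial vertices. Every vertex has a successor and is labeled by a finite set of propositions. Its set of traces $\mathrm{Tr}(\mathcal T)$ consists of the label sequences of the infinite paths from initial vertices. When $\mathcal T$ is given, $\Sigma$ is the set of its labels.

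### 2.1 Asynchronous HyperLTL

A ∀\*∃\*E sentence has the form
$$\varphi=\forall x_1\cdots\forall x_k\,\exists y_1\cdots\exists y_m\;\mathsf E\,\psi\qquad(k\ge1,\ m\ge0),$$
where $\psi$ is an LTL formula whose atoms $p_x$ are propositions indexed by trace variables.

We use the semantics of [17]. A trajectory is a sequence $t(0)t(1)\cdots$ of nonempty sets of variables of $\psi$. At time $j$, the pointer of a variable $x$ is the number of $i<j$ with $x\in t(i)$. Given a trace for each variable, the letters under the pointers form an infinite sequence of tuples. The formula $\mathsf E\psi$ holds if this sequence satisfies $\psi$ for some trajectory.

Let $\mathrm{Sat}(\mathcal T,\varphi)$ be the set of tuples in $\mathrm{Tr}(\mathcal T)^k$ that satisfy $\exists y_1\cdots\exists y_m\,\mathsf E\psi$, where the $y_j$ range over $\mathrm{Tr}(\mathcal T)$. So $\mathcal T\models\varphi$ if and only if $\mathrm{Sat}(\mathcal T,\varphi)=\mathrm{Tr}(\mathcal T)^k$.

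### 2.2 Edit Rates and the Defect

A *script* from $\sigma$ to $\tau$ is a sequence of entries $(a_j,b_j)\in(\Sigma\cup\{\epsilon\})^2\setminus\{(\epsilon,\epsilon)\}$ with input $a_0a_1\cdots=\sigma$ and output $b_0b_1\cdots=\tau$. An entry with $a_j\ne b_j$ is an *edit*, i.e., an insertion, a deletion, or a substitution. For finite words, the least number of edits in a script is the edit distance $\mathrm{ed}(\sigma,\tau)$, which is a metric.

For infinite words, the *rate* of a script is
$$\limsup_{J\to\infty}\frac{|\{j<J\mid a_j\neq b_j\}|}{|a_0\cdots a_{J-1}|},$$
and $d(\sigma,\tau)$ is the infimum of the rates of all scripts from $\sigma$ to $\tau$. Substituting every letter shows that $d(\sigma,\tau)\le1$.

For nonempty $L_1,\dots,L_k\subseteq\Sigma^\omega$ and $R\subseteq(\Sigma^\omega)^k$, the *defect* is
$$\mathrm{def}(L_1,\dots,L_k;R)=\sup_{\sigma\in L_1\times\cdots\times L_k}\ \inf_{\tau\in R}\ \max_i\ d(\sigma_i,\tau_i).$$
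It is $\infty$ if $R$ is empty and lies in $[0,1]$ otherwise. Finally, we put
$$\mathrm{def}(\mathcal T,\varphi)=\mathrm{def}\big(\mathrm{Tr}(\mathcal T),\dots,\mathrm{Tr}(\mathcal T);\mathrm{Sat}(\mathcal T,\varphi)\big).$$
Note that the repaired traces are again traces of $\mathcal T$. Also, the edits on each trace are measured against the length of that trace, so a trajectory cannot hide errors on one trace by running another one faster.

### 2.3 Multi-tape Automata

A $k$-tape Büchi automaton $\mathcal A$ has finitely many states, an initial state, a set of accepting states, and transitions labeled by tuples in $(\Sigma\cup\{\epsilon\})^k$. An infinite path from the initial state is accepting if it visits accepting states infinitely often and all $k$ components of its label are infinite. The set of labels of accepting paths is $R(\mathcal A)$. By adding intermediate states, we may assume that each transition reads at most one letter in total. An ordinary Büchi automaton has one tape and reads a letter in every transition.

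A *component* of an automaton is a strongly connected component that is reachable, contains an accepting state, and contains, for each tape, a transition reading a letter from that tape. Every accepting path eventually stays in a component, and $R(\mathcal A)$ is nonempty if and only if $\mathcal A$ has a component.

### 2.4 Ergodic Theory

Let $\theta$ be the shift, which removes the first letter of an infinite word. Let $X\subseteq\Sigma^\omega$ be nonempty, compact, and closed under $\theta$. All measures are Borel probability measures on $X$.

A measure $\mu$ is *invariant* if $\mu(\theta^{-1}U)=\mu(U)$ for all Borel sets $U$. It is *ergodic* if, in addition, every $\theta$-invariant measurable function is almost everywhere constant. The $N$-th *empirical measure* of $\xi\in X$ is the distribution of $\theta^j\xi$ for uniformly chosen $j<N$. The word $\xi$ is *generic* for $\mu$ if its empirical measures converge weakly to $\mu$, i.e., if $\frac1N\sum_{j<N}f(\theta^j\xi)\to\int f\,d\mu$ for all continuous $f$.

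We use the following standard facts [11, 18].

- **(E1)** Every sequence of measures on $X$ has a weakly convergent subsequence. Every weak limit of empirical measures of a word, with $N\to\infty$, is invariant.
- **(E2)** If $\mu$ is ergodic, then $\mu$-almost every word is generic for $\mu$ (Birkhoff's theorem). If $\nu$ is invariant, then $\nu$-almost every word is generic for some ergodic measure (ergodic decomposition).
- **(E3)** Let $\Theta$ be a measure-preserving map on any probability space. If $g_1,g_2,\dots$ are nonnegative integrable functions with $g_{s+t}\le g_s+g_t\circ\Theta^s$, then $g_t/t$ converges almost everywhere (Kingman's theorem).

## 3 Certificates

In this section, we introduce finite certificates for upper and lower bounds on the defect and prove them sound.

Until the end of Section 4, we fix nonempty languages $L_1,\dots,L_k$ accepted by ordinary Büchi automata $\mathcal B_1,\dots,\mathcal B_k$, and a $k$-tape Büchi automaton $\mathcal A$ with $R(\mathcal A)\ne\emptyset$. We write $D=\mathrm{def}(L_1,\dots,L_k;R(\mathcal A))$. Let $K$ be twice the largest number of states of these automata.

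The *edit graph* has the states of $\mathcal A$ as vertices and the following edges:

- For each transition from $q$ to $q'$ reading $b\in\Sigma$ on tape $i$, and each $a\in\Sigma\cup\{\epsilon\}$, an edge from $q$ to $q'$ carrying the entry $(a,b)$ on tape $i$.
- For each transition reading nothing, an edge with the same endpoints and no entry.
- For each state $q$, tape $i$, and $a\in\Sigma$, an edge from $q$ to $q$ carrying $(a,\epsilon)$ on tape $i$.

A path in this graph determines a script on each tape, and thus an input tuple and an output tuple. For a finite path $\pi$, let $n(\pi)\in\mathbb N^k$ count the input letters and $e(\pi)\in\mathbb N^k$ the edits on each tape.

If an infinite path from the initial state visits accepting states infinitely often and has infinite output on every tape, then its output is in $R(\mathcal A)$. Conversely, any $k$ scripts from a tuple $\sigma$ to a tuple $\tau\in R(\mathcal A)$ can be interleaved into such a path: follow an accepting path for $\tau$, and perform the pending deletions on tape $i$ just before each transition that reads from tape $i$.

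A *source* is a tuple $S=(S_1,\dots,S_k)$, where $S_i$ is a component of $\mathcal B_i$. Given $S$, let $X_i$ be the set of labels of infinite paths inside $S_i$, and let $X=X_1\times\dots\times X_k$. Each $X_i$ is compact and closed under the shift. A *cycle word* of $S_i$ is the label of a nonempty closed path in $S_i$.

For each component $C$ of $\mathcal A$, fix an accepting state $q_C\in C$. A *repair* in $C$ is a finite path of the edit graph inside $C$, and a *loop* is a repair from $q_C$ to $q_C$. Finally, let $W=\{\alpha\in\mathbb R_{\ge0}^k\mid\sum_i\alpha_i=1\}$.

For a pair $(S,C)$ and $0<\rho\le1$, we define two kinds of certificates.

- A **table of rate $\rho$** is a finite set of loops such that each loop $\pi$ in it satisfies $e_i(\pi)<\rho\,n_i(\pi)$ for all $i$, and every $\xi\in X$ has the input of one of these loops as a prefix.
- An **obstruction of rate $\rho$** consists of $\alpha\in W$ and cycle words $w_i$ of $S_i$ such that $\alpha\cdot(e(\pi)-\rho\,n(\pi))$ is bounded from below. Here, $\pi$ ranges over the repairs whose input on each tape $i$ is a factor of $w_i^\omega$.

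For rational $\rho$, both kinds can be checked effectively. For a table, it suffices to inspect prefixes of bounded length. For an obstruction, the repairs in question correspond to the paths of a finite graph, whose vertices consist of a state of $C$ and a position in each $w_i$. Boundedness means that $\alpha\cdot(e-\rho n)\ge0$ on every simple cycle of this graph. So, given the $w_i$, the existence of $\alpha$ amounts to a finite system of linear inequalities.

For example, let $L_1=L_2=\{a,b\}^\omega$ and let $\mathcal A$ be the usual automaton for equality. Repairing a tuple in $a^*\times b^*$ to $(v,v)$ gives $2e_1-n_1\ge|v|_b-|v|_a$ and $2e_2-n_2\ge|v|_a-|v|_b$. Hence, $\alpha=(\frac12,\frac12)$ and $w=(a,b)$ form an obstruction of rate $\frac12$. This is tight, since any two words can be repaired at rate $\frac12$ by taking letters alternately from each.

**Theorem 1.** *Let $0<\rho\le1$.*

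*(a) If every source $S$ has a component $C$ such that $(S,C)$ has a table of rate $\rho$, then $D\le\rho$.*

*(b) If there is a source $S$ such that $(S,C)$ has an obstruction of rate $\rho$ for every component $C$, then $D\ge\rho$.*

*Proof.* (a) Let $\sigma\in L_1\times\dots\times L_k$. Accepting paths for the $\sigma_i$ end in some source $S$. Pick $C$ and a table for $(S,C)$.

We construct a path in the edit graph with input $\sigma$. First, delete a prefix of each $\sigma_i$ so that the remaining tuple is in $X$. Then, move to $q_C$ without consuming input. From there on, repeatedly take a loop of the table whose input is a prefix of the remaining tuple.

Each of these loops satisfies $e_i<n_i$, so it has nonempty input and nonempty output on every tape. As $q_C$ is accepting, the output of the whole path is in $R(\mathcal A)$. As the table is finite, the prefixes of the path satisfy $e_i\le\rho n_i+O(1)$. So all $k$ scripts have rate at most $\rho$.

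(b) We play the obstructions one after the other, for rapidly growing amounts of time. Let $(\alpha^C,w^C)$ be the obstruction for $C$, let $C_1,C_2,\dots$ list every component infinitely often, and put $N_j=(K+j)!$.

For each $i$, there is a word $\sigma_i\in L_i$ such that $\sigma_i[2N_j,N_{j+1})$ is a factor of $(w_i^{C_j})^\omega$ for all $j\ge1$. Indeed, let a path of $\mathcal B_i$ enter $S_i$ by position $N_1$ and stay there. Within $K\le N_j$ steps after position $N_j$, it visits an accepting state and moves to the cycle labeled $w_i^{C_j}$. It then follows this cycle until position $N_{j+1}$.

Suppose that $D<\rho$. Then there are scripts of rate less than some $\gamma<\rho$ from $\sigma$ to a tuple in $R(\mathcal A)$. Interleave them into a path of the edit graph. Its prefixes satisfy $e_i\le\gamma n_i+O(1)$, and it eventually stays in some component $C$. Let $\alpha=\alpha^C$, let $I=\{i\mid\alpha_i>0\}$, and let $a=\min_{i\in I}\alpha_i$.

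Consider a large $j$ with $C_j=C$. Let $\pi$ be the shortest prefix of the path with $n_i(\pi)=N_{j+1}$ for some $i\in I$. Then $\alpha\cdot n(\pi)\ge aN_{j+1}$.

Remove the part of $\pi$ before it enters $C$. For large $j$, this part consumes only letters at positions below $2N_j$. Next, consider each edge that consumes a letter at a position below $2N_j$ or on a tape outside $I$. Drop the edge if it is a deletion, and otherwise replace its input letter by $\epsilon$.

The result is a repair $\pi'$ in $C$ whose input on each tape $i$ is a factor of $(w_i^C)^\omega$. It satisfies
$$\alpha\cdot e(\pi')\le\alpha\cdot e(\pi)+2N_j\qquad\text{and}\qquad\alpha\cdot n(\pi')\ge\alpha\cdot n(\pi)-2N_j .$$
Applying the obstruction to $\pi'$ yields
$$\gamma\,\alpha\cdot n(\pi)+O(1)\ \ge\ \alpha\cdot e(\pi)\ \ge\ \rho\,\alpha\cdot n(\pi)-4N_j-O(1),$$
with constants independent of $j$. Hence, $(\rho-\gamma)aN_{j+1}\le4N_j+O(1)$, which fails for large $j$. ∎

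## 4 Completeness

In this section, we show that there is no gap between the two kinds of certificates.

**Theorem 2.** *Let $0<\rho<\rho'\le1$. Every pair $(S,C)$ of a source and a component has an obstruction of rate $\rho$ or a table of rate $\rho'$.*

Throughout the section, we assume that $(S,C)$ has no obstruction of rate $\rho$. Put
$$\delta=(\rho'-\rho)/3,\qquad\rho_1=\rho+\delta,\qquad\rho_2=\rho+2\delta .$$
The assumption says that periodic tuples are cheap to repair under every weight vector. For a fixed weight vector, we extend this to random tuples (Lemma 1), to tuples of generic words (Lemma 2), and to all tuples (Lemma 3). Then we combine the weight vectors to obtain a table.

Fix $\alpha\in W$. We may erase the tapes with $\alpha_i=0$ from the labels of $C$. An obstruction for the remaining tapes would extend to all tapes by adding arbitrary cycle words. Likewise, a loop for the remaining tapes extends to a loop with empty input on the erased ones. Neither extension changes $\alpha\cdot e$ or $\alpha\cdot n$. So, in the three lemmas, we assume that $a=\min_i\alpha_i$ is positive.

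For a tuple $u$ of finite words, let $c(u)$ be the minimum of $\alpha\cdot e(\pi)$ over all loops $\pi$ with input $u$. Equivalently, $c(u)$ is the minimum of $\sum_i\alpha_i\,\mathrm{ed}(u_i,v_i)$ over all labels $v$ of paths of $\mathcal A$ from $q_C$ to $q_C$, including the empty path. It has the following properties.

- **(C1)** $0\le c(u)\le\alpha\cdot|u|$ and $c(uu')\le c(u)+c(u')$. This holds as we can delete all letters and concatenate loops.
- **(C2)** $|c(u)-c(u')|\le\sum_i\alpha_i\,\mathrm{ed}(u_i,u_i')$, by the triangle inequality.
- **(C3)** Every repair $\pi$ with input $u$ satisfies $\alpha\cdot e(\pi)\ge c(u)-K$. This holds as $\pi$ can be extended to a loop with at most $K$ insertions.

**Lemma 1.** *Let $\mu_i$ be an ergodic measure on $X_i$ for each $i$, and let $\mu$ be their product. Then there is an $n\in\mathbb N^k$ with $\int c(\xi[0,n))\,d\mu(\xi)<\rho_1\,\alpha\cdot n$.*

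*Proof.* Suppose that the integral is at least $\rho_1\,\alpha\cdot n$ for every $n$. We construct an obstruction of rate $\rho$.

First, fix $n$ and let $g_t(\xi)=c(\xi[0,tn))$. By (C1), Kingman's theorem applies with the map that shifts each tape $i$ by $n_i$ positions. So $g_t/t$ converges almost everywhere to $g=\limsup_t g_t/t$.

By (C2), shifting a single tape by one position changes $g_t$ by at most $2$. Hence, $g$ is invariant under the shift of each tape separately. As $\mu_i$ is ergodic, $g$ agrees almost everywhere with its average over the $i$-th coordinate. Averaging over all coordinates in turn shows that $g$ is almost everywhere constant. By dominated convergence, this constant is $\lim_t\frac1t\int g_t\,d\mu\ge\rho_1\,\alpha\cdot n$.

Since $\mu$ is invariant under the shift of each tape, it follows for all fixed $p\le q$ in $\mathbb N^k$ that
$$c(\xi[tp,tq))\ \ge\ \rho_1\,\alpha\cdot(tq-tp)-t\tag{1}$$
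holds with probability tending to $1$ as $t\to\infty$.

Now fix an integer $r\ge5/(a\delta)$. By a union bound, there are $t\ge3K$ and $\xi\in X$ such that (1) holds for all $p\le q$ in $\{0,\dots,r\}^k$. Given arbitrary $p\le q$ in $\{0,\dots,rt\}^k$, round all their coordinates down to multiples of $t$. This changes each factor by at most $2t$ edits and its length by at most $t$. So (C2) gives
$$c(\xi[p,q))\ \ge\ \rho_1\,\alpha\cdot(q-p)-4t .$$

As $S_i$ is strongly connected, we can append at most $K$ letters to $\xi_i[0,rt)$ to obtain a cycle word $w_i$. By (C2) again, every tuple $u$ in which each $u_i$ is a factor of $w_i$ satisfies $c(u)\ge\rho_1\,\alpha\cdot|u|-4t-2K$. By (C3) and $t\ge3K$, every repair $\pi$ with such an input satisfies
$$\alpha\cdot e(\pi)\ \ge\ \rho_1\,\alpha\cdot n(\pi)-5t .\tag{2}$$

Finally, let $\pi$ be a repair whose input on each tape $i$ is a factor of $w_i^\omega$. Cut $\pi$ after every edge that consumes the last letter of a copy of some $w_i$. Since $|w_i|\ge rt$, the number of pieces is at most
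$$1+\sum_i\Big(1+\frac{n_i(\pi)}{rt}\Big)\ \le\ k+1+\frac{\alpha\cdot n(\pi)}{art}.$$
Each piece satisfies (2). Summing over the pieces yields
$$\alpha\cdot e(\pi)\ \ge\ \Big(\rho_1-\frac5{ar}\Big)\,\alpha\cdot n(\pi)-5t(k+1)\ \ge\ \rho\,\alpha\cdot n(\pi)-5t(k+1).$$
So $(\alpha,w)$ is an obstruction of rate $\rho$, a contradiction. ∎

Next, we pass to individual words. These may be correlated, e.g., equal, so they need not behave like a sample from the product measure. We remove the correlation by deleting a short random prefix from each of them.

**Lemma 2.** *If each $\xi_i\in X_i$ is generic for an ergodic measure $\mu_i$ on $X_i$, then there is a $p\in\mathbb N^k$ with $c(\xi[0,p))<\rho_2\,\alpha\cdot p$.*

*Proof.* Take $n$ from Lemma 1, and note that $\alpha\cdot n>0$. For $\zeta\in X_i$ and $M\ge1$, let $f_{i,M}(\zeta)$ be the total variation distance between the following distributions on $\Sigma^{n_i}$:

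- the distribution of $\zeta[s,s+n_i)$ for uniformly chosen $s<M$, and
- the distribution of the prefix of length $n_i$ under $\mu_i$.

The function $f_{i,M}$ is continuous and takes values in $[0,1]$. By (E2), it tends to $0$ almost everywhere with respect to $\mu_i$ as $M\to\infty$. So we can fix $M$ with $\sum_in_i\int f_{i,M}\,d\mu_i\le\delta/2$.

If $n_i=0$, then $f_{i,M}=0$. Otherwise, as $\xi_i$ is generic,
$$\frac1T\sum_{t<T}f_{i,M}(\theta^{tn_i}\xi_i)\ \le\ \frac1T\sum_{j<Tn_i}f_{i,M}(\theta^j\xi_i)\ \longrightarrow\ n_i\int f_{i,M}\,d\mu_i\qquad(T\to\infty).\tag{3}$$

Choose $s\in\{0,\dots,M-1\}^k$ uniformly at random, and let $u_t=\xi[s+tn,\,s+(t+1)n)$. For each fixed $t$, the $k$ components of $u_t$ are independent. So the distribution of $u_t$ has total variation distance at most $\sum_if_{i,M}(\theta^{tn_i}\xi_i)$ from the distribution of the prefix of length $n$ under $\mu$. On tuples of length $n$, the function $c$ takes values in $[0,\alpha\cdot n]$. Hence,
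$$\mathbb E\,c(u_t)\ \le\ \Big(\rho_1+\sum_if_{i,M}(\theta^{tn_i}\xi_i)\Big)\,\alpha\cdot n .$$
By (C1) and (3),
$$\mathbb E\,c(\xi[0,s+Tn))\ \le\ M+\sum_{t<T}\mathbb E\,c(u_t)\ \le\ M+\big(\rho_1+\delta/2+o(1)\big)\,T\,\alpha\cdot n .$$
For large $T$, this is less than $\rho_2\,T\,\alpha\cdot n$. Thus, $p=s+Tn$ is as required for some $s$. ∎

Now we treat arbitrary words. Intuitively, most suffixes of a word begin like a generic word. The exceptional positions are determined on each tape separately, so we can afford to delete them however the tapes are aligned.

**Lemma 3.** *For every $\xi\in X$, there is a loop $\pi$ whose input is a prefix of $\xi$ and that satisfies $\alpha\cdot(e(\pi)-\rho'n(\pi))<-1$.*

*Proof.* By (E1), there is an infinite set $\mathcal N\subseteq\mathbb N$ along which, for each $i$, the empirical measures of $\xi_i$ converge to an invariant measure $\nu_i$. Let $\eta=a\delta/2$. By (E2) and the inner regularity of Borel measures, there is a compact set $Y_i\subseteq X_i$ with $\nu_i(Y_i)>1-\eta$ in which every word is generic for some ergodic measure.

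Lemma 2 provides a vector $p$ for each $\zeta\in Y_1\times\dots\times Y_k$. The same $p$ works for all tuples with the prefix $\zeta[0,p)$, and these form an open set. By compactness, there is a bound $B$ such that $p$ can always be chosen in $\{0,\dots,B\}^k$.

Let $U_i$ be the set of words in $X_i$ that share their first $B$ letters with a word in $Y_i$. Then every $\zeta\in U_1\times\dots\times U_k$ has a vector $p'$, necessarily nonzero, with
$$c(\zeta[0,p'))<\rho_2\,\alpha\cdot p' .\tag{4}$$

Call a position $j$ *bad* on tape $i$ if $\theta^j\xi_i\notin U_i$. The set $U_i$ is clopen and satisfies $\nu_i(U_i)>1-\eta$. So, for all large $N\in\mathcal N$, each tape has at most $\eta N$ bad positions below $N$.

For such an $N$, start with $p=0$ and repeat the following step while all coordinates of $p$ are below $N$.

- If some $p_i$ is bad on tape $i$, increment this $p_i$. By (C1), the factor passed has $c$-value at most $\alpha_i$.
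- Otherwise, apply (4) to the tuple of suffixes starting at $p$, and replace $p$ by $p+p'$.

The process ends with some coordinate being at least $N$, so $\alpha\cdot p\ge aN$. Each bad position causes at most one step of the first kind. Hence, (C1) gives $c(\xi[0,p))\le\rho_2\,\alpha\cdot p+\eta N$, and therefore
$$c(\xi[0,p))-\rho'\,\alpha\cdot p\ \le\ -\delta aN+\eta N\ =\ -\delta aN/2 .$$
For large $N$, this is less than $-1$. A loop attaining $c(\xi[0,p))$ is then as required. ∎

It remains to bound the edits on all tapes simultaneously. To this end, we keep an account for each tape and weight the tapes by their current debts.

*Proof of Theorem 2.* Write $z(\pi)=e(\pi)-\rho'n(\pi)$. For a loop $\pi$, consider the pairs $(\alpha,\xi)\in W\times X$ such that the input of $\pi$ is a prefix of $\xi$ and $\alpha\cdot z(\pi)<-1$. They form an open set. By Lemma 3, these sets cover the compact space $W\times X$. So a finite set $\Pi$ of loops suffices to cover it. Let $Z=\max_{\pi\in\Pi}\|z(\pi)\|_2^2>0$.

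Given $\xi\in X$, we concatenate loops from $\Pi$ while maintaining a vector $b\in\mathbb R^k$, initially $(Z,\dots,Z)$. Let $b^+$ be obtained from $b$ by replacing negative entries by $0$. While $\|b^+\|_1\ge Z$, pick a loop $\pi\in\Pi$ for the weight vector $b^+/\|b^+\|_1$ and the unconsumed part of $\xi$, and replace $b$ by $b+z(\pi)$.

In each round, we have $b^+\cdot z(\pi)<-\|b^+\|_1\le-Z$. Hence,
$$\|(b+z(\pi))^+\|_2^2\ \le\ \|b^++z(\pi)\|_2^2\ \le\ \|b^+\|_2^2-2Z+Z .$$
Initially, $\|b^+\|_2^2=kZ^2$, so the process stops after at most $kZ$ rounds.

At that point, every entry of $b$ is smaller than its initial value $Z$. So the concatenation $\pi^*$ of the chosen loops satisfies $e_i(\pi^*)<\rho'n_i(\pi^*)$ for all $i$, and its input is a prefix of $\xi$. As $\xi$ ranges over $X$, only finitely many loops $\pi^*$ arise. They form a table of rate $\rho'$. ∎

## 5 Approximate Model-Checking

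In this section, we turn the certificates into an algorithm, first for automata and then for AHLTL.

**Theorem 3.** *Given Büchi automata for nonempty languages $L_1,\dots,L_k$, a $k$-tape Büchi automaton $\mathcal A$ with $R(\mathcal A)\neq\emptyset$, and a rational $\varepsilon>0$, one can compute a rational number within $\varepsilon$ of $D=\mathrm{def}(L_1,\dots,L_k;R(\mathcal A))$.*

*Moreover, the hypothesis of Theorem 1(a) holds for every $\rho\in(D,1]$, and that of Theorem 1(b) holds for every $\rho\in(0,D)$.*

*Proof.* Let $0<\rho<\rho'\le1$ be rational. For each of the finitely many pairs $(S,C)$, search in parallel for an obstruction of rate $\rho$ and a table of rate $\rho'$, and stop when one is found. By Theorem 2, every search terminates.

If a table was found for every source, then $D\le\rho'$ by Theorem 1(a). Otherwise, for some source, obstructions were found for all components, and $D\ge\rho$ by Theorem 1(b). So we obtain a test that always returns one of these two true statements.

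Choose an integer $N\ge1/\varepsilon$ and run the test with $\rho=j/N$ and $\rho'=(j+1)/N$ for $j=1,\dots,N-1$. Let $j^*$ be the least $j$ for which it returns the upper bound, and let $j^*=N$ if there is none. As $0\le D\le1$, we have $(j^*-1)/N\le D\le(j^*+1)/N$. So we output $j^*/N$.

For the last claim, let $D<\rho\le1$ and pick $\gamma\in(D,\rho)$. By Theorem 1(b), every source has a component without an obstruction of rate $\gamma$. By Theorem 2, this pair has a table of rate $\rho$.

Dually, let $0<\rho<D$ and pick $\gamma\in(\rho,D)$. By Theorem 1(a), some source has no table of rate $\gamma$ for any component. By Theorem 2, it has obstructions of rate $\rho$ for all components. ∎

**Theorem 4.** *Given a finite transition system $\mathcal T$, a ∀\*∃\*E sentence $\varphi$, and a rational $\varepsilon>0$, one can decide whether $\mathrm{def}(\mathcal T,\varphi)$ is finite and, if so, compute a rational number within $\varepsilon$ of it.*

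*Proof.* The set $\mathrm{Tr}(\mathcal T)$ is $\omega$-regular, and emptiness of multi-tape Büchi automata is decidable. So, by Theorem 3, it suffices to construct a $k$-tape Büchi automaton $\mathcal A$ with $R(\mathcal A)=\mathrm{Sat}(\mathcal T,\varphi)$.

Let $\mathcal B_\psi$ be a Büchi automaton for the LTL formula $\psi$. The automaton $\mathcal A$ stores a state of $\mathcal B_\psi$ and a vertex of $\mathcal T$ for each trace variable. It starts by guessing initial vertices and reading on tape $i$ the label of the vertex for $x_i$.

In each further step, $\mathcal A$ feeds the current tuple of labels to $\mathcal B_\psi$ and guesses a nonempty set of variables of $\psi$. It moves their vertices to successors. For each $x_i$ that moves, it reads the new label on tape $i$. Acceptance is inherited from $\mathcal B_\psi$.

A trajectory may advance a variable only finitely often, whereas $\mathcal A$ must read all its tapes completely. Therefore, $\mathcal A$ may *freeze* a variable $x_i$ at any time. From then on, it never selects $x_i$ and keeps feeding the last label of $x_i$ to $\mathcal B_\psi$. It also continues the path of $x_i$ through $\mathcal T$, reading one label on tape $i$ in each step. Variables $x_i$ that do not occur in $\psi$ are frozen from the start.

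An accepting path of $\mathcal A$ yields traces for the $x_i$, paths for the $y_j$, and a trajectory under which $\psi$ holds. A finite path for some $y_j$ extends to an infinite one, since every vertex has a successor. Conversely, traces and a trajectory satisfying $\psi$ yield an accepting path, in which each $x_i$ that moves only finitely often is frozen after its last move. ∎

**Remark 1.** The transitions of $\mathcal A$ record the steps of the $y_j$ and of the trajectory. Thus, if $\mathcal T\models\varphi$, then for every $\varepsilon>0$ there are finite tables that produce repaired traces, witness traces, and a trajectory, with bounded lookahead and at most $\varepsilon$ edits per letter in the long run. The only further information they need is the strongly connected component of $\mathcal T$ in which each universally quantified run ends.

**Remark 2.** Theorem 4 extends to two variants. For the fair trajectories of [2], forbid freezing variables of $\psi$ and add Büchi conditions requiring each of them to move infinitely often.

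Also, one may require the repaired traces to keep their first $h$ letters, for a given $h$. This prevents a repair from falsifying a premise about initial observations, as in observational determinism. For each tuple of prefixes of length $h$ of traces, restrict the $L_i$ and $\mathrm{Sat}(\mathcal T,\varphi)$ to these prefixes. Then apply the emptiness test and Theorem 3, and take the maximum.

**Remark 3.** With our definition of the defect, one cannot allow an arbitrary AHLTL formula after the universal block. If $\chi$ is any sentence and $x$ is fresh, then the defect of $\forall x\,\chi$ is $0$ if $\mathcal T\models\chi$ and $\infty$ otherwise. Approximating it is therefore as hard as truth in second-order arithmetic [17].

## 6 Zero Defect

In this section, we show that the tolerance in Theorem 4 is necessary. Let $P_{\mathrm{hi}}$ and $P_{\mathrm{lo}}$ be disjoint sets of three propositions each, with $h\in P_{\mathrm{hi}}$ and $\ell\in P_{\mathrm{lo}}$. We use generalized noninterference with a progress requirement:
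$$\varphi_{\mathrm{GNI}}=\forall x\forall y\exists z\,\mathsf E\Big[\mathbf G\Big(\bigwedge_{p\in P_{\mathrm{hi}}}(p_x\leftrightarrow p_z)\wedge\bigwedge_{p\in P_{\mathrm{lo}}}(p_y\leftrightarrow p_z)\Big)\wedge\bigwedge_{p\in\{h,\ell\}}(\mathbf{GF}p_z\wedge\mathbf{GF}\neg p_z)\Big].$$

**Theorem 5.** *Deciding whether $\mathrm{def}(\mathcal T,\varphi)=0$, for a finite transition system $\mathcal T$ and a ∀\*∃\*E sentence $\varphi$, is $\Pi^0_1$-complete. The lower bound holds for the fixed sentence $\varphi_{\mathrm{GNI}}$.*

*Proof.* We begin with membership. The defect is zero if and only if it is finite and, for every $N\ge1$, the algorithm of Theorem 4 with $\varepsilon=1/N$ returns at most $1/N$. This is a $\Pi^0_1$ condition.

For hardness, we use the following problem: does a given two-tape automaton on finite words accept all of $\{0,1\}^*\times\{0,1\}^*$? It is $\Pi^0_1$-hard, by the classical reduction from the complement of Post's correspondence problem [5, Theorem III.8.4].

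Let $R_0$ be the accepted relation. Its two projections are regular, so we can test whether both equal $\{0,1\}^*$. If they do not, we replace $R_0$ by the identity relation, which is also not universal. So we may assume that they do. We also assume that every state lies on an accepting path and that each transition reads at most one letter.

From each final state, add a path of two transitions to the initial state. It reads a new letter $\#$ on the first tape and then on the second. Call the result $\mathcal M$.

A vertex of $\mathcal T$ consists of a state of $\mathcal M$ and, for each tape, the last letter read and a bit that flips whenever a letter is read from that tape. Edges follow the transitions of $\mathcal M$. The initial vertex consists of the initial state, the letters $\#$, and the bits $0$. We keep only reachable vertices. The propositions in $P_{\mathrm{hi}}$ encode the letter and the bit of the first tape, with $h$ being the bit. The propositions in $P_{\mathrm{lo}}$ do the same for the second tape, with bit $\ell$.

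For a trace $\sigma$, let $\mathrm{hi}(\sigma)$ be the word read on the first tape. It consists of the letters displayed at the positions where $h$ has just flipped. Define $\mathrm{lo}(\sigma)$ likewise. We claim:

> (∗) A pair $(\sigma_1,\sigma_2)$ of traces is in $\mathrm{Sat}(\mathcal T,\varphi_{\mathrm{GNI}})$ if and only if $\mathrm{hi}(\sigma_1)$ and $\mathrm{lo}(\sigma_2)$ are infinite and form the label of a path of $\mathcal M$ from its initial state.

If the formula holds, then $x$ and $z$ pass through the same infinite sequence of changes on $P_{\mathrm{hi}}$, and so do $y$ and $z$ on $P_{\mathrm{lo}}$. Hence, $z$ provides the path.

Conversely, assign the trace of such a path to $z$ and follow it step by step. Before a step that reads from the first tape, advance $x$ alone to just before its next flip of $h$, and then move $x$ and $z$ together. Treat the second tape in the same way using $y$, and let $z$ take all other steps alone. This proves (∗).

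*Suppose that $R_0$ is universal.* From every vertex, we can reach a final state and read $\#$ on both tapes. We can then read a pair $(u\#,v\#)$ whose lengths reset both bits, which leads to the initial vertex. So every vertex lies on a cycle that reads $\#$ on both tapes. Fix one such cycle for each vertex.

Given any trace, insert these cycles at the positions $1,4,9,\dots$ of a path generating it. This is a script of rate $0$. It yields a trace for which both $\mathrm{hi}$ and $\mathrm{lo}$ contain $\#$ infinitely often. By (∗) and universality, any two such traces form a pair in $\mathrm{Sat}(\mathcal T,\varphi_{\mathrm{GNI}})$. So the defect is $0$.

*Suppose that $(u,v)\notin R_0$.* As both projections are full, there are traces $\sigma_1$ and $\sigma_2$ with $\mathrm{hi}(\sigma_1)=(u\#)^\omega$ and $\mathrm{lo}(\sigma_2)=(v\#)^\omega$. We obtain them by repeating cycles of $\mathcal M$, of lengths $m_1,m_2\ge2$. Let $\varepsilon=1/(10\max(m_1,m_2))$, and consider scripts of rate less than $\varepsilon$ from $\sigma_1,\sigma_2$ to traces $\tau_1,\tau_2$.

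A *mark* is a position at which $h$ has just flipped and $P_{\mathrm{hi}}$ displays $\#$. Whether a position is a mark depends only on its letter and the preceding one. The marks of $\sigma_1$ are $m_1$ positions apart. A *window* of $\sigma_1$ extends from the position before one mark up to and including the next mark. Each window that the script copies without an edit yields its own factor $\#u\#$ of $\mathrm{hi}(\tau_1)$.

Each edit affects at most two windows and creates at most two marks. At any point at which the script has completely consumed exactly $t$ windows, it has made at most $t/10+O(1)$ edits. So it has produced at most $1.2\,t+O(1)$ marks and at least $0.8\,t-O(1)$ factors $\#u\#$.

Hence, $\mathrm{hi}(\tau_1)=u_0\#u_1\#\cdots$ with $u_j\in\{0,1\}^*$, and the indices $j$ with $u_j=u$ have lower density at least $2/3$. In the same way, $\mathrm{lo}(\tau_2)=v_0\#v_1\#\cdots$, and the indices with $v_j=v$ have lower density at least $2/3$. So $(u_j,v_j)=(u,v)$ for some $j$.

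But on a path of $\mathcal M$ with this label, all pairs $(u_j,v_j)$ would be in $R_0$. By (∗), we have $(\tau_1,\tau_2)\notin\mathrm{Sat}(\mathcal T,\varphi_{\mathrm{GNI}})$. So the defect is at least $\varepsilon$. ∎

## 7 Conclusion

We have shown that the long-run edit distance of a finite system from satisfying a ∀\*∃\*E sentence of AHLTL is computable to any precision, while deciding whether it is zero is $\Pi^0_1$-complete. The approximation result holds for all multi-tape Büchi automata, and both the upper and the lower bounds have finite certificates.

Two questions remain open. First, our proof uses compactness, and we do not know how large tables and obstructions must be in terms of $\varepsilon$. Second, one can assign a value to sentences with an existential trajectory and any prefix of trace quantifiers, by reading these quantifiers as suprema and infima and editing all traces at the end. Remark 3 does not apply to this value, and we do not know whether it is computable.
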